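\documentclass[12pt]{article}
\usepackage{amssymb, amsfonts, amsthm, amsmath}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\V}{{\text{\rm Var}}}
\newcommand{\Cov}{{\text{\rm Cov}}}
\newcommand{\Ent}{{\text{\rm Ent}}}
\newcommand{\sgn}{{\text{\rm sgn}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Large and moderate deviations of ordinal pattern frequencies in fractional Brownian motion with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fractional Brownian motion with Hurst parameter $H\in\,]\frac12,1[$, the known limit laws of the Zero Crossing estimator describe errors of the size of its standard deviation. We determine the logarithmic asymptotics, including the constants, of the probabilities of all larger errors $x$ which tend to zero with the sample size $n$. The two tails differ. For overestimating $H$ the exponent is of order $n^{2-2H}x$, except for an initial Gaussian range if $H\le\frac34$. For underestimating $H$ it is of order $nx^2$ if $H<\frac34$, and of order $nx^{1/(2-2H)}$ if $H>\frac34$.

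These results follow from one formula for sums of a bounded even function of finitely many increments. It requires no smoothness, only a non-degeneracy condition on the way the mean of the function responds to a drift. For deviations of fixed size, we prove a large deviation principle with speed $n^{2-2H}$ for the joint frequencies of all ordinal patterns of any given order.
\end{abstract}

\section{Introduction}\label{intro}

An ordinal pattern of order $d$ records how $d+1$ successive values of a time series are ranked. For fractional Brownian motion (fBm) observed at equidistant times, Bandt and Shiha \cite{BandtShiha} computed the probabilities of short patterns as functions of the Hurst parameter $H$. Counting the changes between up and down and inverting such a function gives the Zero Crossing (ZC) estimator $\widehat H_n$.

Sinn and Keller \cite{SinnKeller} showed that the frequency of a pattern is improved by averaging it over the reversals of the pattern in space and time. They proved that the symmetrized frequencies are asymptotically normal for $H<\frac34$, and based confidence intervals for $H$ on this. For $H>\frac34$, Betken et {\it al.} \cite{Betken} obtained a Rosenblatt limit. These results belong to the central and non-central limit theory of \cite{Arcones,BreuerMajor,DobrushinMajor,Taqqu}. They do not say how likely an error of many standard deviations is, or how far into the tails the limit law may be used.

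The large deviation theorem of Donsker and Varadhan \cite{DonskerVaradhan} for Gaussian sequences assumes a continuous spectral density, which excludes $H>\frac12$. Without continuity it can fail (Bryc and Dembo \cite{BrycDembo}). The exponential concentration of zeros proved by Basu et {\it al.} \cite{Basu} also concerns short memory. Moderate deviation principles with a quadratic rate are known for smooth functionals of linear processes, including some with long memory (Djellout et {\it al.} \cite{Djellout}), and for a fixed Wiener chaos in a limited range of scales (Schulte and Th\"ale \cite{SchulteThaele}). We know of no result which follows the tails of a pattern count under long memory through all intermediate scales.

Such a result is the subject of this paper. Let $\frac12<H<1$, and let $x=x_n$ tend to zero more slowly than the standard deviation of the frequency of changes. Then minus the logarithm of the error probability of the ZC estimator has the following order, and we identify the constant in each case.
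\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
 & $\widehat H_n\ge H+x$ & $\widehat H_n\le H-x$\\ \hline
$\frac12<H<\frac34$ & $\min\{nx^2,\ n^{2-2H}x\}$ & $nx^2$\\
$H=\frac34$ & $\min\{nx^2/\ln(1/x),\ n^{1/2}x\}$ & $nx^2/\ln(1/x)$\\
$\frac34<H<1$ & $n^{2-2H}x$ & $nx^{1/(2-2H)}$
\end{tabular}
\end{center}
The reason is that a deviation can arise in two ways. The low frequencies of the process can imitate a drift, which suppresses changes. Or the deviation is made up of small fluctuations spread over the whole sample. For $H>\frac34$, a surplus of changes arises when the low frequencies are unusually weak throughout, and this produces the power $1/(2-2H)$.

The first mechanism was found by Bolthausen and Deuschel \cite{BolthausenDeuschel} for deviations of fixed size in massless Gaussian lattice fields, and our Theorem \ref{ldp} is a counterpart of their result. A competition between localized and extended fluctuations is described in the physics literature for powers of a Gaussian process \cite{Anomalous}. The sharing of a deviation between two mechanisms is familiar from Nagaev's work \cite{Nagaev} on independent summands with stretched exponential tails.

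We proceed as follows. In Sec.~\ref{large} we split the increments into high and low frequencies and obtain the large deviation principle (Theorem \ref{ldp}). Sec.~\ref{moderate} contains the main result, Theorem \ref{main}. It gives the tail exponent at all intermediate scales for every bounded even function which satisfies the non-degeneracy condition of Definition \ref{types}. In Sec.~\ref{zc} we check this condition for the changes and derive the table above.

The results of Secs.~\ref{large} and \ref{moderate} also hold for Gaussian FARIMA increments with long memory. All statements on ordinal patterns remain true if the path is observed through an unknown strictly increasing transformation.

\section{Large deviations of pattern frequencies}\label{large}

\subsection{General aspects}

Throughout, $H\in\,]\frac12,1[$ is fixed, and
\[
\alpha:=2-2H,\qquad \beta:=2H-1=1-\alpha .
\]
Let $Y=(Y_k)_{k\in\Z}$ be a stationary mean-zero Gaussian sequence with $\Cov(Y_0,Y_k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$. We assume that, for some $b>0$,
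\begin{equation}\label{spec}
f_0:=\inf f>0\qquad\text{and}\qquad \sup_{0<|\lambda|\le\pi}\big|f(\lambda)-b|\lambda|^{-\beta}\big|<\infty .
\end{equation}
The increments $Y_k=X_k-X_{k-1}$ of standard fBm $X$ satisfy (\ref{spec}), because for them $f(\lambda)=2b(1-\cos\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}$ with $b=\Gamma(2H+1)\sin(\pi H)$ (see \cite{Beran}).

\paragraph{Counts and their response to a drift.}
For a bounded Borel function $F$ on $\R^d$ put
\[
S_n(y):=\sum_{k=0}^{n-1}F(y_{k+1},\ldots,y_{k+d}),\qquad
G(x):=\E F(Y_1+x,\ldots,Y_d+x).
\]
The ordinal pattern of $X_k,\ldots,X_{k+d}$ is a function of $Y_{k+1},\ldots,Y_{k+d}$. Hence the vector of all pattern frequencies of order $d$ has the form $S_n(Y)/n$ with a vector-valued $F$, and $G(x)$ is then the pattern distribution of $(X_k+kx)_k$. For a frequency which is symmetrized under spatial reversal, $F$ can be taken \emph{even}, that is, $F(-y)=F(y)$.

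As a Gaussian convolution, $G$ is smooth and has bounded derivatives. The letter $C$ denotes changing constants which depend only on $f$, $F$ and the parameters shown as subscripts.

\paragraph{The energy of a drift.}
Let $\cD$ be the homogeneous Sobolev space of all $\varphi\in L^{2/\alpha}(\R)$ with finite energy
\begin{equation}\label{energy}
\cE(\varphi):=\frac1{4\pi b}\int_\R|\lambda|^\beta|\widehat\varphi(\lambda)|^2\,d\lambda
=c_0\iint_{\R^2}\frac{(\varphi(x)-\varphi(x'))^2}{|x-x'|^{1+\beta}}\,dx\,dx' .
\end{equation}
Here $\widehat\varphi(\lambda)=\int e^{-i\lambda x}\varphi(x)\,dx$, and $c_0>0$ depends on $b$ and $\beta$. We use the following standard facts (see \cite{DiNezza}). One has
\begin{equation}\label{sobolev}
\cE(\varphi(\cdot/n))=n^\alpha\cE(\varphi),\qquad
\int_\R|\varphi|^{2/\alpha}\le C\,\cE(\varphi)^{1/\alpha}.
\end{equation}
The sets $\{\cE\le r\}$ are compact in $L^2_{\rm loc}(\R)$. Since $\beta<1$, indicators of bounded intervals belong to $\cD$.

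\subsection{High and low frequencies}

For a large number $\ell$, write $Y=W+U$ with independent stationary mean-zero Gaussian sequences having the spectral densities
\[
f_U(\lambda):=b\,(|\lambda|^{-\beta}-\ell^\beta)_+,\qquad f_W:=f-f_U .
\]
By (\ref{spec}), $f_0\le f_W\le C\ell^\beta$ for large $\ell$. Since $f_U$ vanishes for $|\lambda|>1/\ell$,
\[
\kappa:=\E U_0^2=\frac{b\beta}{\pi\alpha}\,\ell^{-\alpha},\qquad \E(U_1-U_0)^2\le\kappa\ell^{-2}\le C\kappa^2 .
\]
Let $\rho_W$ be the autocovariance function of $W$, and $v:=\sum_{k\in\Z}\rho_W(k)^2=\frac1{2\pi}\int f_W^2$. As $\ell\to\infty$,
\begin{equation}\label{v}
v=O(1)\ \text{ if }H<\tfrac34,\qquad v\sim\frac{b^2}{\pi}\ln\ell\ \text{ if }H=\tfrac34,\qquad v=O(\ell^\beta\kappa)\ \text{ if }H>\tfrac34 .
\end{equation}

Only the coordinates $1,\ldots,N:=n+d$ matter, so we regard $Y$, $W$ and $U$ as vectors in $\R^N$. We identify $u\in\R^N$ with the step function equal to $u_k$ on $]k-1,k]$. Put
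\[
m(x):=\min\{x^2,1\},\quad \Delta(u):=\sum_{k=1}^{N-1}(u_{k+1}-u_k)^2,\quad \mu(u):=\int_0^n m(u)+\Delta(u).
\]
Note that $\sum_{k=1}^Nm(u_k)\le C\mu(u)$.

\paragraph{The high frequencies.}
For independent mean-zero Gaussian vectors $Z,Z'$ with covariance matrix $\Sigma$, and smooth functions $Q,Q'$ with bounded derivatives, one has the covariance identity
\begin{equation}\label{covid}
\Cov(Q(Z),Q'(Z))=\int_0^1\E\big\langle\nabla Q(rZ+\sqrt{1-r^2}Z'),\,\Sigma\nabla Q'(Z)\big\rangle\,dr .
\end{equation}
In particular, $\V\,Q(Z)\le D(Q):=\E\langle\nabla Q(Z),\Sigma\nabla Q(Z)\rangle$. The next lemma applies (\ref{covid}) to a Laplace transform, as in \cite{NourdinViens}.

\begin{lem}\label{gauss}
If $\|\Sigma\|\cdot\|\nabla^2Q\|\le\vartheta\le\frac12$ everywhere, in operator norms, then
\[
\big|\ln\E e^{Q(Z)}-\E Q(Z)-\tfrac12\V\,Q(Z)\big|\le3\vartheta D(Q).
\]
\end{lem}
\begin{proof}
We may assume that $\Sigma$ is the identity and $\E Q(Z)=0$. Write $D=D(Q)$, and let
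\[
q(z):=\int_0^1\E\nabla Q(rz+\sqrt{1-r^2}Z')\,dr,\qquad \tau:=\langle q,\nabla Q\rangle .
\]
Both $q$ and $\nabla Q$ are $\vartheta$-Lipschitz and have second moment at most $D$. For $s\in[0,1]$, let $Z_s$ have the law of $Z$ tilted by $e^{sQ}$. By (\ref{covid}),
\[
\frac{d}{ds}\ln\E e^{sQ(Z)}=s\,\E\tau(Z_s),\qquad \E\tau(Z)=\V\,Q(Z).
\]
Talagrand's transportation inequality and the logarithmic Sobolev inequality (see \cite{Ledoux}) give a coupling with $w^2:=\E|Z_s-Z|^2\le\E|\nabla Q(Z_s)|^2$. Thus $w\le\sqrt D+\vartheta w$, and so $w\le2\sqrt D$. It follows that
\[
|\E\tau(Z_s)-\E\tau(Z)|\le2\vartheta w\sqrt D+\vartheta^2w^2\le6\vartheta D .
\]
Multiply by $s$ and integrate over $[0,1]$.
\end{proof}

For real-valued $F$ and $u\in\R^N$, define
\[
\overline S(u):=\E S_n(W+u),\qquad K(\theta,u):=\ln\E\exp\big(\theta(S_n(W+u)-\overline S(u))\big).
\]

\begin{lem}\label{laplace}
There is $c>0$ such that the following holds for large $\ell$, all $n$ and $u$, and $|\theta|\le c\ell^{-\beta}$.
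\begin{itemize}
\item[\rm(a)] $K(\theta,u)\le C\ell^\beta\theta^2n$.
\item[\rm(b)] If $F$ is even, then $\V\,S_n(W)\le Cnv$, and for every $\eta\in\,]0,1]$
\[
\big|K(\theta,u)-\tfrac12\theta^2\,\V\,S_n(W)\big|\le C\theta^2\Big((\eta+\ell^\beta|\theta|)\,nv+\eta^{-1}\ell^\beta\mu(u)\Big).
\]
\end{itemize}
\end{lem}
\begin{proof}
Write $W=Z+\zeta$, where $\zeta$ is Gaussian white noise of variance $f_0$ and is independent of $Z$. For fixed $z$, the variable $S_n(z+\zeta)$ is a sum of $n$ bounded $d$-dependent terms. Its $j$-th cumulant is therefore at most $nC^jj!$ in modulus (see \cite{Feray}, Chapter 9). Hence, for small $\theta$ and uniformly in $z$,
\[
\ln\E e^{\theta S_n(z+\zeta)}=\theta T_1(z)+\tfrac12\theta^2T_2(z)+O(n|\theta|^3),
\]
where $T_1(z)$ and $T_2(z)$ are the mean and the variance of $S_n(z+\zeta)$.

Each $T_i$ is a sum of functions of at most $2d$ consecutive coordinates, and each coordinate occurs in a bounded number of them. These functions are built from Gaussian convolutions, so they and their derivatives are bounded. Thus Lemma \ref{gauss} applies to
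\[
Q(z):=\theta T_1(z+u)+\tfrac12\theta^2T_2(z+u)
\]
with $\vartheta=C\ell^\beta|\theta|$. Since $D(Q)\le C\ell^\beta\theta^2n$ and $\E Q(Z)=\theta\overline S(u)+O(n\theta^2)$, we get (a).

Now let $F$ be even. Then the summands of $T_i$ are even, and $\E\,\partial_jT_i(Z)=0$. By (\ref{covid}),
\[
|\E\,\partial_jT_i(Z)\,\partial_kT_i(Z)|\le C\sum_{|l|\le4d}|\rho_Z(j-k+l)| ,
\]
where the autocovariances $\rho_Z$ of $Z$ satisfy $\sum_k\rho_Z(k)^2\le v$. Hence $D(T_i)\le Cnv$. Further, $|\nabla T_i(z+u)-\nabla T_i(z)|^2\le C\mu(u)$, which gives $D(T_i(\cdot+u)-T_i)\le C\ell^\beta\mu(u)$. Consequently $D(Q)\le C\theta^2(nv+\ell^\beta\mu(u))$ and, by the Cauchy--Schwarz inequality,
\[
|\V\,Q(Z)-\theta^2\,\V\,T_1(Z)|\le C\theta^2\big((\eta+|\theta|)nv+\eta^{-1}\ell^\beta\mu(u)\big).
\]
The summands of $\E T_2(Z+u)$ are even in $u$, so $|\E T_2(Z+u)-\E T_2(Z)|\le C\mu(u)$. Since $\V\,S_n(W)=\V\,T_1(Z)+\E T_2(Z)$ and $v\ge f_0^2$, Lemma \ref{gauss} yields (b).
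\end{proof}

\begin{lem}\label{mean}
Let $\eps>0$. For large $\ell$ and all $n$ and $u$,
\[
\Big|\overline S(u)-\int_0^nG(u)\Big|\le\eps n+C\sqrt{n\Delta(u)} .
\]
If $F$ is even and $G(0)=0$, then, with $a:=\frac12G''(0)$, also
\begin{equation}\label{meaneven}
\Big|\overline S(u)+an\kappa-\int_0^nG(u)\Big|\le\eps\int_0^nm(u)+\eps n\kappa+C_\eps\Delta(u).
\end{equation}
\end{lem}
\begin{proof}
For $x\in\R^d$ put $g_\ell(x):=\E F(W_1+x_1,\ldots,W_d+x_d)$ and $\overline x:=(x_1,\ldots,x_1)$. Define $g$ in the same way with $Y$ in place of $W$, so that $g(\overline x)=G(x_1)$. The covariance matrix of $(W_1,\ldots,W_d)$ converges to that of $(Y_1,\ldots,Y_d)$, which is non-singular. Hence $g_\ell\to g$ uniformly, together with the derivatives. This gives the first bound.

In the even case the gradients vanish at $0$. Therefore
\begin{align*}
|g_\ell(\overline x)-g_\ell(0)-G(x_1)|&\le o(1)\,m(x_1),\\
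|g_\ell(x)-g_\ell(\overline x)|&\le C\big(\sqrt{m(x_1)}\,|x-\overline x|+|x-\overline x|^2\big).
\end{align*}
So $|g_\ell(x)-g_\ell(0)-G(x_1)|\le\frac\eps2m(x_1)+C_\eps|x-\overline x|^2$ for large $\ell$. Insert $x=(U_1,\ldots,U_d)$ and take expectations. As $\E g_\ell(U_1,\ldots,U_d)=G(0)=0$ and $\E G(U_1)=a\kappa+O(\kappa^2)$, we find $|g_\ell(0)+a\kappa|\le\eps\kappa$ for large $\ell$. Summing over the $n$ windows gives (\ref{meaneven}).
\end{proof}

\paragraph{The low frequencies.}
Let $\Sigma_U$ be the covariance matrix of $U$ in $\R^N$, and $\|u\|_U^2:=\langle u,\Sigma_U^{-1}u\rangle$. We call a mean-zero Gaussian vector $V$ in $\R^N$ \emph{dominated} if its covariance matrix is at most $\Sigma_U$ as a quadratic form. Such a vector is close to a function of small energy, with high probability.

\begin{lem}\label{low}
{\rm(a)} Let $V$ be dominated and $r\ge0$. With probability at least $1-e^{-r}$ there is $h\in\cD$ with $\cE(h)\le r$ and
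\[
\int_0^n(V-h)^2\le C(n\kappa+r),\qquad \Delta(V)+\int_0^nm(V-h)^2\le C(n\kappa^2+r).
\]
{\rm(b)} For $h\in\cD$ and $\eta>0$ there is $u\in\R^N$ with
\[
\tfrac12\|u\|_U^2\le(1+\eta)\cE(h),\qquad\int_0^n(u-h)^2\le C_\eta\ell^\beta\cE(h),\qquad\Delta(u)\le C\cE(h).
\]
\end{lem}
\begin{proof}
(a) By Markov's inequality, $V$ lies with probability at least $\frac12$ in the set of all $e\in\R^N$ with $\sum e_k^2\le Cn\kappa$ and $\Delta(e)+\sum e_k^4\le Cn\kappa^2$. The Cameron--Martin ball of $V$ is contained in that of $U$. By the Gaussian isoperimetric inequality (see \cite{Ledoux}), with probability at least $1-e^{-r}$ we thus have $V=e+\Sigma_Uw$ with such an $e$ and $\langle w,\Sigma_Uw\rangle\le2r$.

Define $h$ by $\widehat h(\lambda)=f_U(\lambda)\sum_kw_ke^{-ik\lambda}$ for $\lambda\in\R$. Then $h(k)=(\Sigma_Uw)_k$, and $f_U\le b|\lambda|^{-\beta}$ gives $\cE(h)\le r$. Since $\widehat h$ vanishes outside $[-1,1]$, we have $\int(h')^2\le Cr$. For $x\in\,]k-1,k]$ one has $V(x)-h(x)=e_k+\int_x^kh'$. The bounds now follow, using $m(y+y')^2\le C(y^4+y'^2)$.

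(b) Choose $\gamma\in\,]0,1[$ with $(1-\gamma^\beta)^{-1}\le1+\eta$. Let $h_1$ be the part of $h$ with frequencies $|\lambda|\le\gamma/\ell$, and $u_k:=h_1(k)$. On this band $f_U\ge(1-\gamma^\beta)b|\lambda|^{-\beta}$. The Cauchy--Schwarz inequality gives
\[
\langle u,w\rangle^2\le\langle w,\Sigma_Uw\rangle\cdot\frac1{2\pi}\int\frac{|\widehat h_1|^2}{f_U}
\qquad\text{for all }w\in\R^N,
\]
and so the first bound. The others follow from $\int(h-h_1)^2\le2b(\ell/\gamma)^\beta\cE(h)$ and $\int(h_1')^2\le C\cE(h)$.
\end{proof}

Lower bounds will come from a change of measure. Let $\Ent(V)$ denote the relative entropy of the law of $V$ with respect to that of $U$. If $V$ has mean zero, then $\Ent(V+u)=\Ent(V)+\frac12\|u\|_U^2$. The entropy inequality therefore gives, for Borel sets $\cA\subset\R^N$,
\begin{equation}\label{entropy}
-\ln\P(U\in\cA)\le\frac{\Ent(V)+\frac12\|u\|_U^2+1}{\P(V+u\in\cA)} .
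\end{equation}

\subsection{Deviations of fixed size}

\begin{theo}\label{ldp}
Assume {\rm(\ref{spec})}, and let $F$ be a bounded Borel function with values in a finite-dimensional space.
\begin{itemize}
\item[\rm(a)] $S_n(Y)/n$ satisfies the large deviation principle with speed $n^{2-2H}$ and the good rate function
\[
J(x):=\inf\Big\{\cE(\varphi):\ \varphi\in\cD,\ \int_0^1G(\varphi)=x\Big\}.
\]
It is finite exactly on the convex hull of $G(\R)$, and vanishes only at $G(0)$.
\item[\rm(b)] For each $\eps>0$, the probability that $S_n(Y)/n$ has distance at least $\eps$ from this convex hull is exponentially small in $n$.
\item[\rm(c)] If $F$ is real-valued and $G(0)<t<\sup G$, then
\[
\lim_{n\to\infty}-n^{2H-2}\ln\P(S_n(Y)\ge nt)=\min_{x\ge t}J(x)\in\,]0,\infty[ .
\]
\end{itemize}
\end{theo}
\begin{proof}
(a) Since $\{\cE\le r\}$ is compact, the infimum is attained when it is finite, and $\{J\le r\}$ is compact. In particular $J(x)=0$ forces $x=G(0)$. Every average $\int_0^1G(\varphi)$ lies in the convex hull of $G(\R)$, and step functions $\varphi$ give all its points.

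Take $\ell=\sqrt n$. Apply Lemma \ref{laplace}(a) to each component of $F$, with $\theta=\pm yn^{-\beta}$ and $y$ arbitrarily large. Then $K(\theta,u)=o(n^\alpha)$, and so for every $\eps>0$
\begin{equation}\label{superexp}
n^{-\alpha}\ln\sup_u\P\big(|S_n(W+u)-\overline S(u)|\ge\eps n\big)\to-\infty .
\end{equation}
By Lemmas \ref{mean} and \ref{low}(a), with probability at least $1-\exp(-rn^\alpha)$ the point $\overline S(U)/n$ is within $o(1)$ of $\int_0^1G(\varphi)$, where $\varphi=h(n\,\cdot)$ has energy at most $r$. A closed set on which $J>r$ has positive distance from $\{J\le r\}$. With (\ref{superexp}), this proves the upper bound.

For the lower bound, fix $\varphi\in\cD$ and take $u$ from Lemma \ref{low}(b) for $h=\varphi(\cdot/n)$. Then $\int_0^n(u-h)^2+\Delta(u)=o(n)$. Hence $\overline S(U+u)/n\to\int_0^1G(\varphi)$ in probability. Now use (\ref{entropy}) with $V=U$, then (\ref{superexp}), and let $\eta\to0$.

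(b) Fix $\ell$ large and $r>0$ small. By Lemma \ref{low}(a), $\Delta(U)\le C(\kappa^2+r)n$ with probability at least $1-e^{-rn}$. On this event $\overline S(U)/n$ is within $\eps/2$ of the convex hull, by Lemma \ref{mean}. It remains to apply Lemma \ref{laplace}(a) with a small fixed $\theta$ of either sign.

(c) By (a), we need only show $\inf_{x>t}J(x)=\min_{x\ge t}J(x)$. Let $\varphi\in\cD$ satisfy $\int_0^1G(\varphi)=t$. Choose $y$ with $G(y)>t$, and a Lebesgue point $s\in\,]0,1[$ of $\varphi$ with $G(\varphi(s))\le t$. Add the constant $y-\varphi(s)$ to $\varphi$ on $[s-\eps,s+\eps]$. For small $\eps$ this strictly increases the integral, and it changes $\sqrt{\cE}$ by $O(\eps^{\alpha/2})$.
\end{proof}

\section{Moderate deviations of symmetrized frequencies}\label{moderate}

In this section $F$ is real-valued and even, and it is centred so that $G(0)=0$. Then $G$ is even, and $G(x)=ax^2+O(x^4)$ with $a=\frac12G''(0)$. We study the upper tail of $S_n(Y)$. The lower tail is obtained by passing to $-F$.

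\begin{defi}\label{types}
We call $F$ \emph{non-degenerate} if it is of one of the following types:
\begin{itemize}
\item[(T1)] $a>0$;
\item[(T2)] $a<0$ and $\sup G>0$;
\item[(T3)] $a<0$ and $\sup_{|x|\ge\eps}G(x)<0$ for all $\eps>0$.\hfill$\square$
\end{itemize}
\end{defi}

So the count is raised by a weak drift in (T1), only by a strong drift in (T2), and by no drift in (T3). Two borderline cases are excluded: $a=0$, and the case where $\sup G=0$ is also approached away from the origin.

\subsection{The cost of fluctuations}

\begin{lem}\label{variance}
Let $a\ne0$ and $n,\ell\to\infty$. If $H<\frac34$, then
\[
\frac1n\V\,S_n(W)\to\sigma^2:=\sum_{k\in\Z}\Cov\big(F(Y_1,\ldots,Y_d),F(Y_{k+1},\ldots,Y_{k+d})\big)\in\,]0,\infty[ .
\]
If $H=\frac34$ and $\ell\le n$, then $\V\,S_n(W)\sim2a^2nv$.
\end{lem}
\begin{proof}
Consider a function of $(W_1,\ldots,W_d)$ with bounded variance and Hermite rank at least $j$. By Lemma 1 of Arcones \cite{Arcones}, its autocovariance at lag $k$ is at most $C\max_{|i|<d}|\rho_W(k+i)|^j$ in modulus, for $j=2,4$. The constant does not depend on $\ell$, as $f_W\ge f_0$. The function $F$ has only even Hermite components. The second one is $\frac12\sum g_{ij}(W_iW_j-\E W_iW_j)$ with $g_{ij}=\partial_i\partial_jg_\ell(0)$, and $\sum g_{ij}\to2a$. Its autocovariance at lag $k$ is
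\begin{equation}\label{second}
\frac12\sum_{i,j,i',j'}g_{ij}\,g_{i'j'}\,\rho_W(k+i'-i)\,\rho_W(k+j'-j).
\end{equation}

For $H<\frac34$, the sequence $\rho_W$ converges in $\ell^2(\Z)$ to the autocovariance function of $Y$. So the tails of the covariance series are uniformly small. Each term converges, because the finite-dimensional laws converge in total variation. The second Hermite component contributes $\frac1{4\pi}\int\big(\sum_{j,k}\partial_j\partial_kg(0)\cos((j-k)\lambda)\big)^2f(\lambda)^2d\lambda$ to $\sigma^2$, and this is positive since $a\neq0$.

For $H=\frac34$, the sum $\sum_k\rho_W(k)^4$ is bounded by the Hausdorff--Young inequality. So the higher components contribute $O(n)$. The sum $\sum_k(\rho_W(k+1)-\rho_W(k))^2$ is bounded as well, and (\ref{second}) gives
\[
\frac1n\V\,S_n(W)=(2a^2+o(1))\sum_k\Big(1-\frac{|k|}n\Big)_+\rho_W(k)^2+O(\sqrt v).
\]
Up to a bounded function, $f_W$ equals $b\min\{|\lambda|^{-1/2},\ell^{1/2}\}$, whose derivative has $L^2$-norm $O(\ell)$. Hence $\sum_km(k/n)\rho_W(k)^2=O(1)$. By the Cauchy--Schwarz inequality, the sum in the last display is $v+O(\sqrt v)$.
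\end{proof}

For $H>\frac34$ the relevant fluctuations are those of $\sum U_k^2$. With $\omega(x):=x-\ln(1+x)$, put
\begin{equation}\label{Omega}
\Omega(z):=\frac1{4\pi}\int_\R\omega(2zb|\lambda|^{-\beta})\,d\lambda=\frac{(2bz)^{1/\beta}}{2|\sin(\pi/\beta)|},\qquad z\ge0 .
\end{equation}
The value follows from $\int_0^\infty\omega(\lambda^{-\beta})\,d\lambda=\int_0^\infty y^{1-1/\beta}(1+y)^{-1}dy$.

\begin{lem}\label{bulk}
Let $H>\frac34$. Suppose that $\ell\to\infty$ through integers, $n/\ell\to\infty$, and $z\ell^\beta\to z_0\in\,]0,\infty[$.
\begin{itemize}
\item[\rm(a)] For fixed $\gamma>0$, and uniformly in Borel sets $\cA\subset\R^N$,
\[
\E\Big[\exp\Big(zn\kappa-z\sum_{k=1}^n\min\{U_k^2,\gamma\}\Big);\,U\in\cA\Big]\le e^{n\Omega(z)+o(n/\ell)}\sup_V\P(V\in\cA),
\]
where the supremum is over all dominated $V$.
\item[\rm(b)] Let $V$ have the law of $U$ tilted by $\exp(-z\sum_{k=1}^nU_k^2)$. Then $V$ is dominated and $\V(\sum_{k=1}^nV_k^2)\le n\kappa/z$. Given $\eta>0$, if $z_0$ is small enough, then eventually
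\[
n\kappa-\E\sum_{k=1}^nV_k^2\ge(1-\eta)\,n\Omega'(z),\qquad \Ent(V)\le(1+\eta)\,n\big(z\Omega'(z)-\Omega(z)\big).
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $M$ be a $j\times j$ Toeplitz matrix with integrable symbol $\psi\ge0$. Jensen's inequality, applied to each eigenvalue, gives for convex $\Phi$
\begin{equation}\label{jensen}
{\rm tr}\,\Phi(M)\le\frac j{2\pi}\int_{-\pi}^\pi\Phi(\psi(\lambda))\,d\lambda .
\end{equation}

(a) By convexity of the exponential function, it suffices to prove the bound with $\sum_{k=1}^n$ replaced by $\ell\sum_{k\in I}$, for each residue class $I\subset\{1,\ldots,n\}$ modulo $\ell$. For $I'\subset I$ put $Z(I'):=\E\exp(-z\ell\sum_{k\in I'}U_k^2)$. The corresponding tilted law is that of a dominated vector. Jensen's inequality under this law gives $Z(I)\ge Z(I')\exp(-z\ell\kappa|I\setminus I'|)$. Now use
\[
e^{-z\ell\min\{U_k^2,\gamma\}}\le e^{-z\ell U_k^2}+e^{-z\ell\gamma}
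\]
and expand the product over $k\in I$. This yields the upper bound
\[
e^{zn\kappa}\,Z(I)\,\big(1+e^{-z\ell(\gamma-\kappa)}\big)^{|I|}\,\sup_V\P(V\in\cA).
\]
The third factor is $e^{o(n/\ell)}$, since $z\ell\to\infty$ and $\kappa\to0$. The sequence $(U_{j\ell})_j$ has the spectral density $f_U(\lambda/\ell)/\ell$. So (\ref{jensen}) with $\Phi=\omega$ gives $\ln Z(I)+z\ell\kappa|I|\le\ell|I|\,\Omega(z)$. Finally, $|I|=n/\ell+O(1)$, while $z\ell\kappa$ and $\ell\,\Omega(z)$ are bounded.

(b) Let $M$ be the $n\times n$ Toeplitz matrix with symbol $2zf_U$. The covariance matrix of $(V_1,\ldots,V_n)$ is $(2z)^{-1}M(1+M)^{-1}$. This gives the bound on the variance and, with $\omega_1(x):=x\omega'(x)$ and $\omega_2:=\omega_1-\omega$,
\[
z\Big(n\kappa-\E\sum_{k=1}^nV_k^2\Big)=\tfrac12{\rm tr}\,\omega_1(M),\qquad\Ent(V)=\tfrac12{\rm tr}\,\omega_2(M).
\]
Both $\omega_i$ are increasing, vanish at $0$, and have bounded first and second derivatives. We claim the Szeg\H{o} type formula
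\begin{equation}\label{szego}
\tfrac12{\rm tr}\,\omega_i(M)=\frac n{4\pi}\int\omega_i(2zf_U)+o(n/\ell).
\end{equation}
The symbol has the form $\psi(\ell\lambda)$, where $\psi$ converges in $L^1[-1,1]$. Replace $\psi$ by a fixed smooth $\widetilde\psi\ge0$ supported in $[-1,1]$. The trace and the integral term change by at most $C(n/\ell)\|\psi-\widetilde\psi\|_1$, because the trace norm of the difference of the matrices obeys this bound. For $\widetilde\psi(\ell\lambda)$, with Fourier coefficients $c_k$, apply (\ref{jensen}) to the convex functions $Cx^2\pm\omega_i(x)$. The error in (\ref{szego}) is then at most $C\sum_k\min\{|k|,n\}|c_k|^2=O(1)$. This proves (\ref{szego}).

With $b|\lambda|^{-\beta}$ on $\R$ in place of $f_U$, the integral terms equal $nz\Omega'(z)$ and $n(z\Omega'(z)-\Omega(z))$. The substitution $\lambda=z^{1/\beta}y$ turns $2zf_U$ into $2b(|y|^{-\beta}-z\ell^\beta)_+$. So the assertion follows by monotone convergence as $z_0\to0$.
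\end{proof}

\subsection{The cost of a drift}

Let $\nu(r):=\sup\{\int_0^1G(\varphi):\cE(\varphi)\le r\}$, and
\[
\lambda_1:=\sup_{\varphi\in\cD\setminus\{0\}}\ \frac{1}{2\cE(\varphi)}\int_0^1\varphi^2 .
\]
For fBm, $\lambda_1$ is the largest eigenvalue of the kernel $H(2H-1)|x-x'|^{2H-2}$ on $L^2[0,1]$. Put $J_0(0):=0$, and for $s>0$
\begin{equation}\label{J0}
J_0(s):=\left\{\begin{array}{ll}
s/(2a\lambda_1)&\text{for (T1)},\\
\chi s^\alpha&\text{for (T2), where }\chi:=\lim_{r\to0}r\,\nu(r)^{-\alpha},\\
\infty&\text{for (T3)}.
\end{array}\right.
\end{equation}

\begin{lem}\label{drift}
For {\rm(T2)}, the limit $\chi$ exists in $]0,\infty[$. For {\rm(T1)} and {\rm(T2)}, $\nu(J_0(s))\sim s$ as $s\to0$. Moreover, for $\eta>0$ and small $s$ there is $\varphi\in\cD$ with
\[
\cE(\varphi)\le J_0(s),\qquad\int_0^1G(\varphi)\ge(1-\eta)s,\qquad\int_0^1\varphi^2\le C_\eta s,
\]
and, for {\rm(T2)}, with $|\{\varphi\ne0\}|\le C_\eta s$.
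\end{lem}
\begin{proof}
For (T1), note that $|G(x)-ax^2|\le\eta x^2+C_\eta|x|^{2/\alpha}$. If $\cE(\varphi)\le r$, then $\int_0^1\varphi^2\le2\lambda_1r$, and $\int|\varphi|^{2/\alpha}=o(r)$ by (\ref{sobolev}). Hence $\nu(r)\sim2a\lambda_1r$, and all assertions follow.

For (T2), choose $x_0\in\,]0,1]$ such that on $[0,x_0]$ the function $G$ decreases and $G(x)\le ax^2/2$. Given $\eta$, choose $\xi\in\,]0,x_0/2]$ with $\xi\sup|G'|<\eta x_0^{2/\alpha}$, and put $T(x):=\sgn(x)(|x|-\xi)_+$. Considering $|x|\le x_0$ and $|x|>x_0$ separately, we find $c_\eta>0$ with
\begin{equation}\label{threshold}
G(T(x))+\eta|x|^{2/\alpha}-G(x)\ \ge\ \left\{\begin{array}{ll}0&\text{for all }x,\\ c_\eta&\text{for }|x|\ge\xi.\end{array}\right.
\end{equation}
By (\ref{energy}), $\cE(T\circ\varphi)\le\cE(\varphi)$.

Scaling gives $\nu(r)=r^{1/\alpha}\nu_1(r^{-1/\alpha})$, where $\nu_1(l):=\sup\{\int_0^lG(\varphi):\cE(\varphi)\le1\}$. Since $G(x)\le C|x|^{2/\alpha}$, the function $\nu_1$ is bounded. A multiple of the indicator of a short interval shows that $\inf_{l\ge1}\nu_1(l)>0$. We prove that $\nu_1$ converges at infinity.

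Apply $T$ to a nearly optimal function for $\nu_1(l)$. By (\ref{threshold}) and (\ref{sobolev}), this gives $\psi$ with $\cE(\psi)\le1$, $\int_0^lG(\psi)\ge\nu_1(l)-C\eta$ and $|\{\psi\ne0\}|\le C_\eta$. By H\"older's inequality, the $L^1$- and $L^2$-norms of $\psi$ are at most $C_\eta$. Let
\[
I(y):=\iint_{x<y<x'}\frac{|\psi(x)\psi(x')|}{|x-x'|^{1+\beta}}\,dx\,dx' .
\]
Then $\int_0^lI(y)\,dy\le\iint|\psi(x)\psi(x')|\,|x-x'|^{-\beta}dx\,dx'\le C_\eta$. So $I(y)\le C_\eta/l$ for some $y\in[0,l]$.

For $l'>l$, cut $\psi$ at $y$ and insert an interval of length $l'-l$ on which the function is zero. In (\ref{energy}) only the cross term between the two pieces changes, so the energy grows by at most $CI(y)$. Multiplying the new function by a factor $1-O(C_\eta/l)$ restores the energy bound. Hence
\[
\nu_1(l')\ge\nu_1(l)-C\eta-C_\eta/l\qquad\text{for all }l'>l .
\]
Thus $\liminf\nu_1\ge\limsup\nu_1$, and $\chi=(\lim\nu_1)^{-\alpha}$. The required $\varphi$ is $\psi(l\,\cdot)$ with $l=J_0(s)^{-1/\alpha}$, after reducing $\eta$ by a constant factor.
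\end{proof}

\subsection{Limit behaviour}

The standard deviation of $S_n(Y)/n$ has the order
\[
\sigma_n:=n^{-1/2}\ \text{ if }H<\tfrac34,\qquad\sigma_n:=\Big(\frac{\ln n}n\Big)^{1/2}\ \text{ if }H=\tfrac34,\qquad\sigma_n:=n^{-\alpha}\ \text{ if }H>\tfrac34 .
\]
For a given deviation $t\in\,]0,1[$, and $x\ge0$, define
\begin{equation}\label{Psi}
\Psi(x):=\left\{\begin{array}{ll}
\dfrac{x^2}{2\sigma^2}&\text{if }H<\frac34,\vspace{2mm}\\
\dfrac{\pi x^2}{8a^2b^2\ln(1/t)}&\text{if }H=\frac34,\vspace{2mm}\\
\alpha\big(2\beta|\sin(\pi/\beta)|\big)^{\beta/\alpha}\Big(\dfrac x{2|a|b}\Big)^{1/\alpha}&\text{if }H>\frac34 .
\end{array}\right.
\end{equation}
In the last case, $\Psi$ is the Legendre transform of $\theta\mapsto\Omega(|a|\theta)$, by (\ref{Omega}).

\begin{theo}\label{main}
Assume {\rm(\ref{spec})}. Let $F$ be a bounded, even, centred and non-degenerate Borel function. If $t=t_n\to0$ and $t_n/\sigma_n\to\infty$, then
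\begin{equation}\label{formula}
-\ln\P\big(S_n(Y)\ge nt\big)\ \sim\ \min_{0\le s\le t}\big\{\,n\Psi(t-s)+n^{2-2H}J_0(s)\,\big\},
\end{equation}
with $\Psi$ and $J_0$ given by {\rm(\ref{Psi})} and {\rm(\ref{J0})}.
\end{theo}
\begin{proof}
\emph{Step 1: Normalization.} Let $L$ be the right side of (\ref{formula}), and put
\[
\theta_0:=\frac L{nt},\qquad A_n:=\frac{n\Psi(t)}L,\qquad B_n:=\frac{n^\alpha J_0(t)}L .
\]
The function $\Psi$ is homogeneous of degree $p\in\{2,1/\alpha\}$, and $J_0$ is homogeneous of degree $q\in\{1,\alpha\}$. It suffices to argue along subsequences on which $A_n\to A$ and $B_n\to B$ in $[1,\infty]$. From now on, constants may depend on these limits. With the convention $\infty\cdot0=0$, the definition of $L$ gives
\begin{equation}\label{one}
\min_{0\le s\le1}\big\{A(1-s)^p+Bs^q\big\}=1 .
\end{equation}
In particular, $A$ or $B$ is finite. Since $t/\sigma_n\to\infty$, both $n\Psi(t)$ and $n^\alpha J_0(t)$ tend to infinity, and hence $L\to\infty$. Also $\theta_0\le\Psi(t)/t\to0$, that is, $L=o(nt)$.

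\smallskip
\emph{Step 2: Choice of $\ell$.} We distinguish two cases.

\emph{Case I: $H\le\frac34$ or $A=\infty$.} For $H\le\frac34$, take $\ell=t^{-2}\ln(1/t)$. If $H=\frac34$, this is $o(n)$. For $H>\frac34$ and $A=\infty$, we have $\theta_0=o(t^{\beta/\alpha})$, and we take $\ell$ with $t^{-1/\alpha}=o(\ell)$ and $\ell=o(\theta_0^{-1/\beta})$. In both situations, (\ref{v}) and Lemmas \ref{laplace}(b) and \ref{variance} give
\[
\kappa=o(t),\qquad\ell^\beta\theta_0\to0,\qquad\theta_0^2nv=O(L),\qquad\frac{\theta_0^2}{L}\,\V\,S_n(W)\to\frac1{2A}.
\]
Apply Lemma \ref{laplace}(b) with $\eta=(\ell^\beta\theta_0)^{1/2}$. For fixed $y\in\R$, and uniformly in $u$,
\begin{equation}\label{caseI}
K(y\theta_0,u)=\frac{y^2}{4A}\,L+o\big(L+\theta_0\mu(u)\big).
\end{equation}

\emph{Case II: $H>\frac34$ and $A<\infty$.} Here $a<0$. Indeed, for (T1) one has $L\le Cn^\alpha t$, whereas $n\Psi(t)$ is of order $(n^\alpha t)^{1/\alpha}$. The ratio $\theta_0/t^{\beta/\alpha}$ has a positive finite limit. Take $\ell=\lceil\delta\theta_0^{-1/\beta}\rceil$, where $\delta>0$ is small and will be fixed later. Then $\ell^\beta\theta_0\to\delta^\beta$, $\kappa\le C\delta^{-\alpha}t$, and $n/\ell$ is of order $L/\delta$. If $|y|\delta^\beta$ is small, then Lemma \ref{laplace}(b) with $\eta=1$ and (\ref{v}) give
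\begin{equation}\label{caseII}
K(y\theta_0,u)\le C_0y^2\big(\delta^{\beta-\alpha}L+\delta^\beta\theta_0\mu(u)\big),
\end{equation}
with $C_0$ independent of $\delta$. Note that $\beta>\alpha$ in this case.

\smallskip
\emph{Step 3: Separating the two costs.} Let $A^*(y):=\sup_{x\ge0}(xy-Ax^p)$. We claim that there is a constant $C_1$ with the following property. For all $\eta\in\,]0,1[$ and $y_0\ge1$, one can choose $\delta$ and functions $R=R_n$ on $\R^N$ such that, for fixed $s\in[0,1]$ and $y\in[0,y_0]$, all large $n$ and all Borel sets $\cA$,
\begin{align}
\sup_V\P\big(R(V)\ge(s+C_1\eta)nt\big)&\le\exp\big(-L\min\{B_ns^q,1\}\big),\label{claim1}\\
\E\big[e^{y\theta_0(S_n(Y)-R(U))};\,U\in\cA\big]&\le e^{(A^*(y)+\eta)L}\sup_V\P(V\in\cA).\label{claim2}
\end{align}
The suprema are over dominated $V$.

Let $\eps>0$ be small. In Case II we tie it to $\delta$ by $\eps=C_0y_0\delta^\beta$. Put
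\[
G_1(x):=G(x)+2\eps m(x)+\left\{\begin{array}{ll}0&\text{in Case I},\\(|a|-3\eps)\min\{x^2,\gamma\}&\text{in Case II},\end{array}\right.
\]
where $\gamma>0$ is small in terms of $\eps$. With $C_\eps$ from (\ref{meaneven}), define
\[
R(u):=\int_0^nG_1(u)+(C_\eps+\eps)\Delta(u).
\]

To prove (\ref{claim2}), we may assume $y>0$. Put $\theta=y\theta_0$. Given $U=u$, the logarithm of the conditional expectation of $e^{\theta(S_n(Y)-R(U))}$ equals $\theta(\overline S(u)-R(u))+K(\theta,u)$. In Case I, by (\ref{meaneven}) and (\ref{caseI}), this is at most $(y^2/(4A)+o(1))L$, and $y^2/(4A)=A^*(y)$. In Case II, by (\ref{meaneven}) and (\ref{caseII}), it is at most
\[
z\Big(n\kappa-\sum_{k=1}^n\min\{u_k^2,\gamma\}\Big)+4\eps\theta n\kappa+C_0y_0^2\delta^{\beta-\alpha}L,\qquad z:=(|a|-3\eps)\theta .
\]
The last two terms together are at most $Cy_0^2\delta^{\beta-\alpha}L$, which is below $\eta L/2$ for small $\delta$. Moreover, $n\Omega(z)\le n\Omega(|a|\theta)=(A^*(y)+o(1))L$. So (\ref{claim2}) follows from Lemma \ref{bulk}(a).

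To prove (\ref{claim1}), we first check that, for small $\eps$ and $\gamma$ and all $x,e\in\R$,
\begin{equation}\label{pointwise}
G_1(x+e)\le\left\{\begin{array}{ll}
G(x)+\eta x^2+C_\eta e^2&\text{for (T1)},\\
G(T(x))+\eta|x|^{2/\alpha}+C_\eta m(e)^2&\text{for (T2)},\\
0&\text{for (T3)},
\end{array}\right.
\end{equation}
with $T$ as in (\ref{threshold}). The first line follows from Taylor's formula, since (T1) occurs only in Case I.

If $a<0$, then $G\le-c_1m$ for some $c_1>0$, on $[-x_0,x_0]$ for (T2) and on $\R$ for (T3). Let $4\eps<c_1$. On a neighbourhood of $0$ one has $G(x)\le(a+\eps)x^2$, and hence $G_1\le0$. For small $\gamma$, the inequality $G_1\le0$ then holds on all of $[-x_0,x_0]$ or $\R$, respectively. This proves the third line.

For the second line, we also require $G_1-G\le c_\eta/2$. Let $|e|$ be small in terms of $\eta$. If $|x|\le\xi$, then $G_1(x+e)\le0=G(T(x))$. If $|x|>\xi$, use (\ref{threshold}) and the boundedness of $G'$. For the remaining $e$, it suffices that $G$ and $G_1$ are bounded.

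Now apply Lemma \ref{low}(a) with $r=L\min\{B_ns^q,1\}$, and use (\ref{pointwise}) with $x=h$ and $e=V-h$. The terms involving $e$ and $\Delta(V)$ are $o(nt)$, because $r=o(nt)$, $\kappa^2=o(t)$, and $\kappa=o(t)$ for (T1). For (T3) this already gives (\ref{claim1}). For (T1) and (T2), the energy of $\varphi=h(n\,\cdot)$ is at most $J_0(st)$, and for (T2) so is that of $T\circ\varphi$. Hence, with probability at least $1-e^{-r}$,
\[
R(V)\le n\,\nu(J_0(st))+C\eta nt+o(nt),
\]
and Lemma \ref{drift} gives (\ref{claim1}).

\smallskip
\emph{Step 4: The upper bound on the probability.} Let $1/\eta$ be an integer. For $j=0,\ldots,1/\eta$ put $s_j:=j\eta$ and $x_j':=1-s_j-(C_1+1)\eta$. Choose $y_j'\ge0$ with
\[
y_j'x_j'-A^*(y_j')\ge\min\{A(x_j')_+^p,1\},
\]
and apply Step 3 with $y_0\ge\max_jy_j'$. Let $\cA_0:=\R^N$, and $\cA_j:=\{R\ge(s_j+C_1\eta)nt\}$ for $j\ge1$.

Suppose that $S_n(Y)\ge nt$, and let $j$ be the largest index with $U\in\cA_j$. The event $j=1/\eta$ has probability at most $e^{-L}$, by (\ref{claim1}). Otherwise $S_n(Y)-R(U)\ge x_j'nt$. By Markov's inequality, (\ref{claim2}) and (\ref{claim1}), the probability that this happens together with $U\in\cA_j$ is at most
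\[
\exp\Big(-L\big(\min\{A(x_j')_+^p,1\}+\min\{Bs_j^q,1\}-\eta-o(1)\big)\Big).
\]
Sum over $j$, and let first $n\to\infty$ and then $\eta\to0$. Both minima are lower semicontinuous in $x_j'$ and $s_j$. So (\ref{one}) yields $\limsup L^{-1}\ln\P(S_n(Y)\ge nt)\le-1$.

\smallskip
\emph{Step 5: The lower bound on the probability.} Fix $x,s\in[0,2]$ with $x+s>1$ and $Ax^p+Bs^q<\infty$, where $x>0$ if $A<\infty$. By (\ref{one}), it suffices to show
\begin{equation}\label{lower}
\liminf L^{-1}\ln\P(S_n(Y)\ge nt)\ge-(Ax^p+Bs^q).
\end{equation}
Let $\eta>0$ satisfy $(1-\eta)(x+s)-3\eta>1$. Take $\varphi$ from Lemma \ref{drift} for the value $st$, with $\varphi=0$ if $s=0$. Put $h:=\varphi(\cdot/n)$, take $u$ from Lemma \ref{low}(b), and let $e:=u-h$. With norms taken on $[0,n]$,
\[
\|h\|_2^2\le C_\eta nt,\qquad\|e\|_2^2\le C_\eta\ell^\beta\theta_0\,nt,\qquad\Delta(u)=o(nt),
\]
and $\frac12\|u\|_U^2\le((1+\eta)Bs^q+o(1))L$.

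In Case I let $V=U$. In Case II take $V$ from Lemma \ref{bulk}(b), with $z$ defined by $|a|\Omega'(z)=xt$. Then $z\Omega'(z)-\Omega(z)=\Psi(xt)$, and $z\ell^\beta$ converges to a multiple of $\delta^\beta$. Thus, for small $\delta$, we have $\Ent(V)\le((1+\eta)Ax^p+o(1))L$, and with probability tending to one
\begin{equation}\label{gain}
|a|\big(n\kappa-\|V\|_2^2\big)\ge((1-\eta)x-\eta)\,nt .
\end{equation}

Put $w:=V+u=h+V+e$. From $|G(y+y')-G(y)-G(y')|\le C|yy'|$ we obtain
\[
\int_0^nG(w)\ge\int_0^nG(h)+a\|V\|_2^2-C\Big(\|V\|_4^4+\|hV\|_1+\|e\|_2\big(\|h\|_2+\|V\|_2+\|e\|_2\big)\Big).
\]
The following estimates hold in probability. In both cases $\|V\|_4^4=O(n\kappa^2)=o(nt)$ and $\Delta(w)=o(nt)$.

In Case I, $\|V\|_2^2$, $\|e\|_2^2$ and $n\kappa$ are all $o(nt)$. Use (\ref{meaneven}) with arbitrarily small $\eps$. With probability tending to one,
\begin{equation}\label{goodI}
\overline S(w)\ge((1-\eta)s-2\eta)\,nt,\qquad\mu(w)\le C_\eta nt .
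\end{equation}
In Case II, either $h=0$ or $F$ is of type (T2). Therefore
\[
\|hV\|_1\le\|h\|_2\,|\{h\ne0\}|^{1/4}\,\|V\|_4=o(nt).
\]
The terms containing $\|e\|_2$ are at most $C_\eta\delta^{(\beta-\alpha)/2}nt$. For small $\delta$, (\ref{meaneven}) and (\ref{gain}) show that with probability tending to one
\begin{equation}\label{goodII}
\overline S(w)\ge((1-\eta)(x+s)-2\eta)\,nt,\qquad\mu(w)\le C_\eta\delta^{-\alpha}nt .
\end{equation}

Let $\cA$ be the set of all $w\in\R^N$ satisfying (\ref{goodI}) or (\ref{goodII}), respectively. By (\ref{entropy}), $\limsup-L^{-1}\ln\P(U\in\cA)$ is at most $(1+\eta)Bs^q$ in Case I, and at most $(1+\eta)(Ax^p+Bs^q)$ in Case II. It remains to consider $W$.

In Case II, and in Case I with $A=\infty$ (where $x=0$), use (\ref{caseII}) or (\ref{caseI}) with $y=-1$. For small $\delta$ and all $w\in\cA$,
\[
\P\big(S_n(W+w)\le\overline S(w)-\eta nt\big)\le e^{-\eta L/2}.
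\]
So $S_n(W+w)\ge nt$ with probability tending to one. In Case I with $A<\infty$, (\ref{caseI}) gives $K(y\theta_0,w_n)/L\to y^2/(4A)$ for all $y$ and every sequence $w_n\in\cA$. By the G\"artner--Ellis theorem (see \cite{DemboZeitouni}, Theorem 2.3.6),
\[
\inf_{w\in\cA}\P\big(S_n(W+w)>\overline S(w)+xnt\big)\ge e^{-(Ax^2+o(1))L},
\]
and this event implies $S_n(W+w)\ge nt$. Integrating over $U\in\cA$ and letting $\eta\to0$ proves (\ref{lower}).
\end{proof}

For (T3), the minimum in (\ref{formula}) equals $n\Psi(t)$. For (T1) and $H>\frac34$, it is equivalent to $n^\alpha J_0(t)$. For (T2), the cost $\chi(ns)^\alpha$ is that of a strong drift acting for a time of order $ns$. It is concave in $s$, so the minimizer jumps from $0$ to a positive fraction of $t$. This happens when $t$ is of order $n^{-\beta/(1+\beta)}$ if $H<\frac34$, and of order $n^{-\alpha/(1+\alpha)}$ if $H>\frac34$.

\section{Error probabilities of the ZC estimator}\label{zc}

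Now let $Y$ be the increment sequence of fBm, and let $\widehat c_n$ be the proportion of $k\in\{1,\ldots,n\}$ with $Y_kY_{k+1}<0$. Its mean is $c(H)=1-\frac2\pi\arcsin2^{H-1}$, which decreases from $\frac23$ to $0$ on $[0,1]$. The ZC estimator is $\widehat H_n:=c^{-1}(\min\{\widehat c_n,\frac23\})$ (see \cite{SinnKeller}).

Under a drift $y$, the probability of a change is
\[
c(H,y):=\P\big(|Y_1+Y_2+2y|<|Y_1-Y_2|\big).
\]
The sum and the difference are independent, so $c(H,y)$ decreases strictly to $0$ as $|y|$ grows. To compute $a$, let $Z_1,Z_2$ be jointly normal and standardized, with correlation $\varrho$. Differentiating the bivariate density shows that the coefficient of $y^2$ in $\E\,\sgn(Z_1+u_1y)\,\sgn(Z_2+u_2y)$ is
\begin{equation}\label{coefficient}
\frac{2u_1u_2-\varrho(u_1^2+u_2^2)}{\pi\sqrt{1-\varrho^2}} .
\end{equation}
With $u_1=u_2=1$ and $\varrho=2^{2H-1}-1$, this gives $a=-\frac1\pi\sqrt{2^\alpha-1}$. So the centred indicator of a change is of type (T3), and its negative is of type (T1), for every $H\in\,]\frac12,1[$. Put
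\[
k_H:=\frac{2|a|}{|c'(H)|}=\frac{2^{2-2H}-1}{\ln2}.
\]

\begin{cor}\label{zcmoderate}
Let $\frac12<H<1$, $x=x_n\to0$ and $x_n/\sigma_n\to\infty$.

{\rm(a)} Let $H\le\frac34$. Put $\tau^2:=\sigma^2/c'(H)^2$ if $H<\frac34$, and $\tau^2:=k_H^2b^2\ln(1/x)/\pi$ if $H=\frac34$. With $x^*:=\tau^2n^{1-2H}/(k_H\lambda_1)$, one has
\begin{align*}
-\ln\P(\widehat H_n\le H-x)&\sim\frac{nx^2}{2\tau^2},\\
-\ln\P(\widehat H_n\ge H+x)&\sim\left\{\begin{array}{ll}
\dfrac{nx^2}{2\tau^2}&\text{for }x\le x^*,\vspace{2mm}\\
\dfrac{n^{2-2H}(x-x^*/2)}{k_H\lambda_1}&\text{for }x\ge x^* .
\end{array}\right.
\end{align*}

{\rm(b)} Let $H>\frac34$. Then
\begin{align*}
-\ln\P(\widehat H_n\le H-x)&\sim\alpha\big(2\beta|\sin(\pi/\beta)|\big)^{\beta/\alpha}\,n\Big(\frac x{k_Hb}\Big)^{1/(2-2H)},\\
-\ln\P(\widehat H_n\ge H+x)&\sim\frac{n^{2-2H}x}{k_H\lambda_1}.
\end{align*}
\end{cor}
\begin{proof}
The two events are $\{\widehat c_n\ge c(H-x)\}$ and $\{\widehat c_n\le c(H+x)\}$. Apply Theorem \ref{main} with $t=|c(H\mp x)-c(H)|\sim|c'(H)|\,x$, and evaluate the minimum.
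\end{proof}

For $H<\frac34$, the normal law therefore gives the right exponent for overestimation if and only if $\limsup x/x^*\le1$. At $x=x^*$ this exponent is of order $n^{3-4H}$. Beyond that point the normal law understates the probability of the error.

\begin{cor}\label{zcfixed}
Let $\frac12<H<1$. For fixed $x\in\,]0,1-H[$,
\[
\lim_{n\to\infty}-n^{2H-2}\ln\P(\widehat H_n\ge H+x)=\min\Big\{\cE(\varphi):\int_0^1c(H,\varphi(s))\,ds\le c(H+x)\Big\},
\]
and this number is positive and finite. For fixed $x\in\,]0,H[$, there is $C_x$ such that $e^{-C_xn}\le\P(\widehat H_n\le H-x)\le e^{-n/C_x}$ for large $n$.
\end{cor}
\begin{proof}
The range of $c(H,\cdot)$ is $]0,c(H)]$. So the limit and the upper bound follow from Theorem \ref{ldp}. The covariance matrix of $(Y_1,\ldots,Y_{n+1})$ has eigenvalues at least $f_0$ and determinant at most $1$. Hence the density of this vector is at least $f_0^{(n+1)/2}$ times that of white noise with variance $f_0$. It follows that $\P(\widehat c_n=1)\ge(f_0/4)^{(n+1)/2}$.
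\end{proof}

We have not shown that $-n^{-1}\ln\P(\widehat H_n\le H-x)$ converges for fixed $x$. By Corollary \ref{zcmoderate} and a diagonal argument, however, its upper and lower limits are equivalent to each other as $x\to0$, with the asymptotics given there.

\paragraph{A pattern of order \textit{d}=3.}
Type (T2) also occurs among ordinal patterns. Consider the pattern $X_0<X_2<X_1<X_3$ together with its reversal. The indicator of this pair is $\frac14(1-s_1s_2-s_2s_3+s_1s_3)$, where $s_1,s_2,s_3$ are the signs of $Y_1+Y_2$, $Y_2$ and $Y_2+Y_3$. By (\ref{coefficient}), its coefficient $a$ tends to $(4/\sqrt3-2)/(4\pi)>0$ as $H\to\frac12$. On the other hand, its probability tends to zero under a strong drift. Hence, for $H>\frac12$ close to $\frac12$, the upper tail of this symmetrized frequency is of type (T1) and the lower tail is of type (T2).

\end{document}
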